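# The number of coefficients needed for copula estimation through wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medina, Morettin and Toloi showed that a short wavelet expansion estimates a smooth bivariate copula with mean integrated squared error $O(1/n)$. We determine how short such an expansion can be, for stationary data with continuous margins and summable $\alpha$-mixing coefficients. To reach this rate uniformly over all $d$-variate copulas, the number of coefficients needed has order $n^{d/2}$ in the isotropic wavelet basis, even with thresholding. It has order $n^{d/(d+1)}$ in the best nonrandom linear space, and $n^{1/2}(\log n)^{3(d-1)/2}$ in the best nonrandom orthonormal basis. We also find the three orders when the copula and its margins lie in a Besov ball, up to logarithms at finitely many smoothness values in the linear case. The linear exponent is a staircase function of the smoothness. The lower bound for arbitrary bases comes from copulas built on scrambled nets.

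*Key words and phrases.* Copula, wavelets, minimax lower bound, Kolmogorov width, $N$-term approximation, scrambled nets.

## 1 Introduction

Orthogonal series are a common tool in nonparametric copula estimation. Genest, Masiello and Tribouley (2009) and Autin, Le Pennec and Tribouley (2010) expand the copula density in wavelets, and Ngounou Bakam and Pommeret (2020) use orthogonal polynomials. Medina, Morettin and Toloi (2020) expand the bivariate copula itself. Under a Besov condition with index $s$, they obtain a mean integrated squared error (MISE) of order $1/n$ with about $n^{1/(s+2)}$ coefficients.

The empirical copula already converges at the parametric rate; see Segers (2012) and Bücher and Volgushev (2013). The gain from the expansion is therefore its brevity. We ask whether fewer coefficients would do, possibly in another basis, and how many are needed when the Besov condition is weakened or dropped.

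The closest results concern functions of mixed smoothness, surveyed by Dũng, Temlyakov and Ullrich (2018). For arbitrary distribution functions on $[0,1]^d$, the best $N$-dimensional space has $L^2$ error $N^{-1/2}$, up to logarithms. For $N$-term approximation in the best orthonormal basis, the results of Temlyakov (2000) on mixed Sobolev and Nikol'skii classes of order one give $N^{-1}(\log N)^{d-1}$ and $N^{-1}(\log N)^{3(d-1)/2}$, respectively. The regularity of a distribution function lies between these two. Lower bounds valid for all bases are usually proved by placing a large cube inside the class (Kashin (1985), Donoho (1993)). For $d\ge3$, the entropy bound of Blei, Gao and Li (2007) rules out a cube of distribution functions large enough to give the second order.

We prove that the second order is nevertheless the correct one for copulas, in every dimension. We also find the error of the best linear space. Uniform margins improve it to $N^{-(d+1)/(2d)}$, with no logarithm. Additional smoothness improves it further, but only on alternate half-unit intervals until the smoothness reaches $d-1/2$. To our knowledge, both results are new.

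Section 2 defines the estimators and states the theorems. Section 3 constructs the copulas behind the lower bounds. Section 4 applies the theorems to the questions above, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Wavelet estimators with $N$ coefficients

Fix $d\ge2$, $\sigma>0$ and $1\le q\le\infty$. We write $\|\cdot\|$ for the $L^2$ norm and $\Pi(\mathbf u)=u_1\cdots u_d$ for the independence copula. For a continuous function $f$ on $[0,1]^d$ and a nonempty set $J\subseteq\{1,\dots,d\}$, the margin $f_J$ is obtained by setting $u_i=1$ for $i\notin J$. Put
$$\|f\|_{\sigma}=\max_J\|f_J\|_{B^\sigma_{2,q}([0,1]^J)},\qquad \mathcal C^\sigma=\{\text{copulas } C:\ \|C\|_\sigma\le M\},$$
where $M>\|\Pi\|_\sigma$. For $d=2$ the condition on the proper margins is automatic. Copulas are Lipschitz, so for $\sigma<1$ and $M$ large, $\mathcal C^\sigma$ is the set of all copulas.

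We observe $\mathbf X_1,\dots,\mathbf X_n$ under the following assumptions.

**(A1)** The process $\{\mathbf X_t\}$ is strictly stationary, and $\mathbf X_t\in\mathbb R^d$ has continuous margins and copula $C\in\mathcal C^\sigma$.

**(A2)** Its strong mixing coefficients satisfy $\sum_{p\ge1}\alpha(p)\le A$.

Independent samples are included. Let $F_{ni}$ be the empirical distribution function of the $i$th coordinate. The empirical copula is
$$C_n(\mathbf u)=\frac1n\sum_{t=1}^n\prod_{i=1}^d\mathbb I\{F_{ni}(X_{ti})\le u_i\}.$$

We use the wavelets on $[0,1]$ of Cohen, Daubechies and Vial (1993), with $R>\max(\sigma,1)$ vanishing moments. Denote them by $\psi_{jk}$, where level $j=0$ holds the coarsest scaling functions. Constants in $\lesssim$ and $\asymp$ depend only on $d,\sigma,q,M,A$ and the wavelet.

These wavelets give two orthonormal bases of $L^2([0,1]^d)$.

* The *isotropic basis* $\mathcal W$ consists of products of father and mother wavelets of a common scale. It is the type of basis used by Medina, Morettin and Toloi (2020). Their estimator is $P_lC_n$, where $P_l$ projects onto the father wavelets of scale $2^{-l}$.
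* The *tensor basis* $\mathcal T$ consists of all products $\psi_{\mathbf{jk}}(\mathbf u)=\prod_i\psi_{j_ik_i}(u_i)$, whose factors may have different scales.

If $\mu$ is the probability measure of $C$, Fubini's theorem gives
$$c_{\mathbf{jk}}=\langle C,\psi_{\mathbf{jk}}\rangle=\int\prod_{i=1}^d\Big(\int_{x_i}^1\psi_{j_ik_i}(u)\,du\Big)\,d\mu(\mathbf x).\tag{2.1}$$
The coefficients of $C_n$ are the corresponding averages over the normalized ranks.

For an orthonormal basis $\mathcal E$, let $\Sigma_N(\mathcal E)$ be the set of linear combinations of at most $N$ of its elements. For a nonrandom set $\mathcal S\subset L^2([0,1]^d)$, define
$$\mathcal R_n(\mathcal S)=\inf_{\hat C}\ \sup\ \mathbb E\|\hat C-C\|^2 .$$
The infimum is over all estimators with values in $\mathcal S$, and the supremum is over all processes satisfying (A1) and (A2). When $\mathcal S=\Sigma_N(\mathcal E)$, both the positions and the values of the coefficients may depend on the data in any way.

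The following routine reduction separates the sampling error from the approximation error.

**Proposition 2.1.** *Let $\mathcal S$ be a finite-dimensional linear space or a set $\Sigma_N(\mathcal E)$. Then*
$$\mathcal R_n(\mathcal S)\asymp \frac1n+\sup_{C\in\mathcal C^\sigma}\operatorname{dist}(C,\mathcal S)^2 .$$
*In the first case this order is attained by projecting $C_n$ onto $\mathcal S$. In the second it is attained by keeping the $N$ coefficients of $C_n$ that are largest in absolute value.*

### 2.1 Estimation in the isotropic basis

In the isotropic basis, no thresholding rule improves the worst-case order of the linear estimator.

**Theorem 2.1.** *Let $\bar\sigma=\max(\sigma,1)$. For $n\ge1$ and $N\ge2$,*
$$\mathcal R_n(\Sigma_N(\mathcal W))\asymp n^{-1}+N^{-2\bar\sigma/d}.$$
*For large $N$ this order is attained by $P_lC_n$ with $2^{ld}\asymp N$.*

### 2.2 Estimation in an arbitrary linear space

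Define
$$D(\sigma)=\min_{r\in\{1,\dots,d-1\}}\max\{r,\ 2\sigma-r-1\}.$$
This function equals $1$ on $(0,3/2]$ and equals $r$ on $[r,r+1/2]$ for each $r\le d-1$. It rises with slope $2$ between these intervals, and it equals $2\sigma-d$ for $\sigma\ge d-1/2$.

Write $|\mathbf j|=\sum_i j_i$ and $\omega(\mathbf j)=\max_i j_i-\min_i j_i$, and set
$$\mathcal V_L=\operatorname{span}\Big\{\psi_{\mathbf{jk}}:\ |\mathbf j|+\frac{\omega(\mathbf j)}{4d}\le L\Big\}.$$
This is a sparse grid of the kind studied by Griebel and Knapek (2000) and Dũng and Ullrich (2013).

**Theorem 2.2.** *Let $n\ge1$ and $N\ge2$. If $2\sigma\notin\{3,4,\dots,2d-1\}$, then*
$$\inf_{\dim \mathcal V\le N}\mathcal R_n(\mathcal V)\asymp n^{-1}+N^{-1-D(\sigma)/d}.$$
*For large $N$ this order is attained by projecting $C_n$ onto $\mathcal V_L$ with $2^L\asymp N$.*

*At the excluded integers $\sigma$, the same bounds hold with the second term multiplied by $(\log N)^2$ in the upper bound. At the excluded half-integers, they hold with that term multiplied by $(\log N)^{-2}$ in the lower bound.*

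Thus the isotropic spaces have the optimal exponent exactly when $\sigma\ge d-1/2$. For the whole Besov ball they have it for every $\sigma$, so the staircase is caused by the copula constraints.

### 2.3 Estimation in an arbitrary orthonormal basis

**Theorem 2.3.** *For $n\ge1$ and $N\ge2$,*
$$\inf_{\mathcal E}\mathcal R_n(\Sigma_N(\mathcal E))\asymp\mathcal R_n(\Sigma_N(\mathcal T))\asymp
\begin{cases}n^{-1}+N^{-2}(\log N)^{3(d-1)},&\sigma<d,\\[2pt] n^{-1}+N^{-2\sigma/d},&\sigma\ge d,\end{cases}$$
*where the infimum is over all orthonormal bases of $L^2([0,1]^d)$.*

The upper bound follows the usual argument for hyperbolic wavelets (Temlyakov (2000)), and the case $\sigma\ge d$ is an instance of Kashin's cube method. The main point is the lower bound for $\sigma<d$.

To see why cubes do not suffice there, recall the bound of Blei, Gao and Li (2007): the metric entropy of distribution functions in $L^2$ is $O(\varepsilon^{-1}|\log\varepsilon|^{d-1/2})$. An $N$-dimensional cube of copulas therefore has diameter $O(N^{-1}(\log N)^{d-1/2})$. For $d\ge3$ this is of smaller order than $N^{-1}(\log N)^{3(d-1)/2}$.

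## 3 Least favourable copulas

Each example has the form $C=\Pi+Y$. Let $\chi$ be a smooth function with compact support in $(0,1)$ that equals $1$ on $[1/4,3/4]$. Let $\kappa$ be a smooth symmetric probability density supported in $[-1,1]$.

### 3.1 Oscillating copulas

Let $\psi$ be the interior mother wavelet. The function $\sum_k(-1)^k\psi(x-k)$ has inner product $1$ with $\psi$. Mollifying it gives a smooth function $a$ with $a(x+1)=-a(x)$ and $\int a\psi\ne0$. For Theorem 2.1 we take
$$Y(\mathbf u)=\varepsilon\,2^{-l\bar\sigma}a(2^lu_1)\prod_{i=1}^d\chi(u_i).\tag{3.1}$$
For Theorem 2.3 with $\sigma\ge d$, we take $1/h\in\mathbb N$, independent symmetric signs $s_{\mathbf k}$, and
$$Y(\mathbf u)=\varepsilon h^\sigma\sum_{\mathbf k\in\{0,\dots,1/h-1\}^d}s_{\mathbf k}\prod_{i=1}^d\chi(u_i/h-k_i).\tag{3.2}$$

### 3.2 Copulas with mass near a plane

Fix $r\in\{1,\dots,d-1\}$. Let $B_0$ be a $d\times r$ matrix in which any $r$ rows are linearly independent and all entries are at most $1/(32d)$ in absolute value. A scaled Vandermonde matrix will do.

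Consider the matrices $B$ whose columns lie within Euclidean distance $\delta$ of those of $B_0$. We fix $\delta\le1/(32d)$ so small that all their $r\times r$ minors are bounded away from zero.

For $\mathbf z\in[3/8,5/8]^d$ and $h\le1/16$, let $\nu$ be the law of $\mathbf z+B\mathbf Z+h\mathbf Z'$. Here all coordinates of $\mathbf Z\in\mathbb R^r$ and $\mathbf Z'\in\mathbb R^d$ are independent with density $\kappa$. The measure $\nu$ is supported in $[1/4,3/4]^d$, close to an $r$-dimensional plane. With $H$ its distribution function and $H_i$ the univariate margins, put
$$Y(\mathbf u)=\varepsilon\Big(H(\mathbf u)-\prod_{i=1}^dH_i(u_i)\Big).\tag{3.3}$$
Each value of $r$ produces one step of the staircase in Theorem 2.2.

### 3.3 Copulas from scrambled nets

We use the nets of Faure (1982) and the scrambling of Owen (1995). Fix a prime $b\ge\max(d,5)$ and let $m\ge1$.

For each polynomial over $\mathbb F_b$ of degree less than $m$, let $x_{i,1},\dots,x_{i,m}$ be its coefficients in increasing powers of $z-i$, for $i=1,\dots,d$. Suppose $|\mathbf j|\le m$. By the Chinese remainder theorem, prescribing the first $j_i$ of these digits for every $i$ leaves exactly $b^{m-|\mathbf j|}$ polynomials.

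Take independent uniform permutations $\pi_{i,I}$ of the $b$ digits, one for each coordinate $i$ and each $b$-adic interval $I$. Define recursively $\tilde x_{i,k}=\pi_{i,I}(x_{i,k})$, where $I$ is the interval with leading digits $\tilde x_{i,1},\dots,\tilde x_{i,k-1}$. The scrambled digits of each polynomial specify a cube of side $b^{-m}$, which we call a *cell*. Each cell is uniformly distributed over the grid.

Let $\nu$ be the average of the uniform laws on the $b^m$ cells, and let $\lambda$ be Lebesgue measure. Scrambling permutes the digit strings of each length, so
$$\nu(Q)=\lambda(Q)\quad\text{for every $b$-adic box $Q$ of volume at least } b^{-m}.\tag{3.4}$$
Since the marginal densities of $\nu$ are constant on $b$-adic intervals of length $b^{-m}$, its univariate margins are uniform.

For $\sigma<d$, fix $\theta$ with $1/d<\theta<\min(1,1/\sigma)$ and put $h=b^{-\theta m}$. Let $\kappa_h$ be the $1$-periodization of $h^{-1}\kappa(\cdot/h)$. Periodic convolution with $\kappa_h$ in each coordinate preserves uniform margins. It turns $\nu$ into the copula $\Pi+Y$, where
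$$Y(\mathbf u)=\int k_{\mathbf u}\,d(\nu-\lambda),\qquad k_{\mathbf u}(\mathbf x)=\prod_{i=1}^d\int_0^{u_i}\kappa_h(v-x_i)\,dv.\tag{3.5}$$

## 4 Applications

### 4.1 The bounds of Medina, Morettin and Toloi

The norm in the Appendix of Medina, Morettin and Toloi (2020) weights level $j$ by $2^{j(s+2)}$. Their setting thus corresponds to $d=2$ and $\sigma=s+2>d$. In this range all three of our theorems give the order $n^{-1}+N^{-(s+2)}$.

Their Theorem 2.2 obtains the rate $1/n$ with $N\asymp n^{1/(s+2)}$. Neither the rate nor the order of $N$ can be improved, whatever basis and thresholding rule are used.

Their Theorem 2.1 obtains the rate $n^{-(s+2)/(s+4)}$ with $N\asymp n^{1/(s+4)}$. This is the best possible rate for that number of coefficients. It falls short of $1/n$ only because the resolution level is too low.

### 4.2 Estimation without smoothness assumptions

For $\sigma<d$ the isotropic basis is no longer optimal. Table 1 follows by solving for $N$ in the three theorems. A uniform MISE of $O(1/n)$ is possible if and only if $N$ is at least a constant multiple of the tabulated quantity.

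**Table 1** *Number of coefficients needed for the parametric rate*

| Class | Isotropic basis | Best linear space | Best orthonormal basis |
|---|---|---|---|
| All bivariate copulas | $n$ | $n^{2/3}$ | $n^{1/2}(\log n)^{3/2}$ |
| All $d$-variate copulas | $n^{d/2}$ | $n^{d/(d+1)}$ | $n^{1/2}(\log n)^{3(d-1)/2}$ |
| $\mathcal C^\sigma$ with $\sigma\ge d$ | $n^{d/(2\sigma)}$ | $n^{d/(2\sigma)}$ | $n^{d/(2\sigma)}$ |

In any fixed dimension, a linear estimator with $o(n)$ coefficients thus attains the parametric rate for every copula.

## 5 Conclusions

Under its authors' smoothness condition, the estimator of Medina, Morettin and Toloi uses the optimal order of coefficients. Below smoothness $d$, keeping the largest tensor wavelet coefficients of the empirical copula is better. No orthonormal basis improves on that procedure, even by a logarithmic factor.

We have not determined the logarithmic factors at the corners of the staircase in Theorem 2.2. Redundant dictionaries and bases selected from the data lie outside the scope of Theorem 2.3.

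## Appendix

We use three standard facts on Besov spaces; see Triebel (1983) and Cohen (2003).

First, the $B^\sigma_{2,q}$ norm on a cube is equivalent to the infimum, over all extensions to the whole space, of the $\ell^q$ norm of $(2^{l\sigma}\|f_l\|)_{l\ge0}$. Here $f_l$ is the part of the extension with frequencies $2^{l-1}<|\xi|\le2^l$, or $|\xi|\le1$ when $l=0$.

Second, interpolation between $L^2$ and the Sobolev space $H^R$ gives
$$\|f\|_{B^\sigma_{2,q}}\lesssim h^{-\sigma}\sum_{|\mathbf a|\le R}h^{|\mathbf a|}\|\partial^{\mathbf a}f\|,\qquad 0<h\le1.\tag{A.1}$$

Third, Jackson's inequality, applied with either the Besov bound or the Lipschitz property, gives
$$\|C-P_lC\|\lesssim2^{-l\bar\sigma},\qquad C\in\mathcal C^\sigma.\tag{A.2}$$

The approximation errors in the theorems are at most $1$ and are nonincreasing in $N$. It is therefore enough to treat large $N$.

### Proof of Proposition 2.1

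After the probability integral transform, which almost surely preserves ranks, we may assume that the margins are uniform. Let $H_n$ be the joint empirical distribution function, and let $C_{ni}$ be the univariate margins of $C_n$. Of the two sets $\{t:X_{ti}\le u\}$ and $\{t:F_{ni}(X_{ti})\le u\}$, one contains the other. Hence
$$|C_n(\mathbf u)-H_n(\mathbf u)|\le\sum_i|C_{ni}(u_i)-F_{ni}(u_i)|.$$
If $F_{ni}$ has jumps of sizes $p_1,p_2,\dots$, then
$$\|C_{ni}-\mathrm{id}\|^2=\frac13\sum_kp_k^3,\qquad \|F_{ni}-\mathrm{id}\|^2=\|F_{ni}^{-1}-\mathrm{id}\|^2\ge\frac1{12}\sum_kp_k^3 .$$
The second equality holds because $\int(v-u)^2\,d(v-u)=0$ along the completed graph of $F_{ni}$. Therefore
$$\|C_n-C\|\le\|H_n-C\|+3\sum_i\|F_{ni}-\mathrm{id}\|.$$
Both $H_n$ and $F_{ni}$ are unbiased, with pointwise variance at most $(1/4+2A)/n$. So $\mathbb E\|C_n-C\|^2\lesssim1/n$.

The stated estimator $\hat C$ is a nearest point to $C_n$ in $\mathcal S$. Thus $\|\hat C-C\|\le2\|C_n-C\|+\operatorname{dist}(C,\mathcal S)$, which gives the upper bound.

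Conversely, every estimator with values in $\mathcal S$ has error at least $\operatorname{dist}(C,\mathcal S)$. For the term $1/n$, take independent samples from $\Pi$ or from $\Pi+\varepsilon n^{-1/2}\prod_iu_i(1-u_i)$. For a small constant $\varepsilon$, both copulas belong to $\mathcal C^\sigma$. Their $\chi^2$ divergence is at most $\varepsilon^2/n$, and their squared distance has order $1/n$. Le Cam's two-point bound completes the proof. □

### Proof of Theorem 2.1

The upper bound follows from (A.2) and Proposition 2.1.

For the lower bound, take $Y$ from (3.1). It vanishes near the boundary of the cube, and $|\partial_1\cdots\partial_dY|\lesssim\varepsilon2^{l(1-\bar\sigma)}\le\varepsilon$. By (A.1), $\|Y\|_\sigma\lesssim\varepsilon$. So $\Pi+Y\in\mathcal C^\sigma$ for a small constant $\varepsilon$.

Consider the elements of $\mathcal W$ of scale $2^{-l}$ that are supported in $[1/4,3/4]^d$, with a mother wavelet in the first coordinate and father wavelets in the others. Their number has order $2^{ld}$, and they are orthogonal to $\Pi$. On each of them, $Y$ has a coefficient of absolute value $\varepsilon2^{-l\bar\sigma-ld/2}|\int a\psi|$.

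Choose the least $l$ for which there are at least $2N$ such elements. Any $N$-term expansion omits at least half of them, so its squared error is $\gtrsim2^{-2l\bar\sigma}\asymp N^{-2\bar\sigma/d}$. □

### Proof of Theorem 2.2

We first bound the concentration of the copula measure. Let $S_{\mathbf j}=\sum_Q\mu(Q)^2$, where the sum is over the dyadic boxes with sides $2^{-j_1},\dots,2^{-j_d}$.

**Lemma A.1.** *Let $\sigma<d-1/2$ and $C\in\mathcal C^\sigma$. Then*
$$S_{\mathbf j}\lesssim2^{-(D(\sigma)|\mathbf j|+\omega(\mathbf j))/d},$$
*with an additional factor $(1+|\mathbf j|)^2$ if $\sigma\in\{2,\dots,d-1\}$.*

**Proof.** Assume $j_1\ge\dots\ge j_d$. Since $\mu$ is positive, merging boxes can only increase the sum of squares. We may therefore replace $\mu$ by any of its margins.

*Case 1: $\sigma\le3/2$.* The first margin is uniform, so $S_{\mathbf j}\le2^{-j_1}$.

*Case 2: $r<\sigma\le r+1/2$, with $2\le r\le d-1$.* The margin $C_{\{1,\dots,r\}}$ is bounded in $H^r$, so it has a density that is bounded in $L^2$. The Cauchy–Schwarz inequality gives $S_{\mathbf j}\lesssim2^{-(j_1+\dots+j_r)}$.

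*Case 3: $\sigma=r+s$, with $1\le r\le d-2$ and $1/2<s\le1$.* Extend $C_{\{1,\dots,r+1\}}$ to $\mathbb R^{r+1}$ and split the extension into frequency parts $f_l$ with $\|f_l\|\lesssim2^{-l\sigma}$. The series $\sum_l f_l$ converges uniformly, because $\|f_l\|_\infty\lesssim2^{l((r+1)/2-\sigma)}$.

Regard $g_l(v)=\partial_1\cdots\partial_rf_l(\cdot,v)$ as a function of $v$ with values in $L^2(\mathbb R^r)$. In $L^2(\mathbb R^{r+1})$ we have $\|g_l\|\lesssim2^{-ls}$ and $\|g_l'\|\lesssim2^{l(1-s)}$. Put $h=2^{-j_{r+1}}$ and
$$V_l^2=\sum_{k\in\mathbb Z}\|g_l(kh+h)-g_l(kh)\|^2 .$$
By Cauchy–Schwarz, the increments of $f_l$ over the boxes with sides $2^{-j_1},\dots,2^{-j_{r+1}}$ have $\ell^2$ norm at most $2^{-(j_1+\dots+j_r)/2}V_l$.

When $2^lh\le1$, we use $V_l^2\le h\|g_l'\|^2\lesssim h2^{2l(1-s)}$. When $2^lh>1$, we use
$$\|g_l(kh)\|^2\le\int_{kh}^{kh+h}\big(h^{-1}\|g_l(v)\|^2+2\|g_l(v)\|\,\|g_l'(v)\|\big)\,dv,$$
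which gives $V_l^2\lesssim2^{l(1-2s)}$. Hence $\sum_lV_l\lesssim h^{s-1/2}$, with an additional factor $1+j_{r+1}$ if $s=1$. Apart from the square of that factor,
$$S_{\mathbf j}\lesssim2^{-(j_1+\dots+j_r+(2s-1)j_{r+1})}.$$

In all three cases the bound has the form $2^{-\sum_iw_ij_i}$, where $1=w_1\ge\dots\ge w_d=0$ and $\sum_iw_i=D(\sigma)$. The lemma follows from
$$d\sum_iw_ij_i-D(\sigma)|\mathbf j|=\sum_{i<k}(w_i-w_k)(j_i-j_k)\ge j_1-j_d .\qquad\square$$

*Upper bound.* The functions $x\mapsto\int_x^1\psi_{jk}$ are $O(2^{-j/2})$. They are supported in intervals of length $O(2^{-j})$, which have bounded overlap for each $j$. For $j\ge1$ this uses $\int\psi_{jk}=0$. By (2.1),
$$\sum_{\mathbf k}|c_{\mathbf{jk}}|\lesssim2^{-|\mathbf j|/2},\qquad\sum_{\mathbf k}c_{\mathbf{jk}}^2\lesssim2^{-|\mathbf j|}S_{\mathbf j}.\tag{A.3}$$
At most $(2\omega+1)^d$ vectors $\mathbf j$ have a given value of $|\mathbf j|$ and satisfy $\omega(\mathbf j)=\omega$. Consequently
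$$\dim\mathcal V_L\lesssim\sum_{\omega\ge0}(2\omega+1)^d2^{L-\omega/(4d)}\lesssim2^L.$$

Suppose $\sigma<d-1/2$, and put $\gamma=1+D(\sigma)/d\le2$. Lemma A.1 and (A.3) give
$$\operatorname{dist}(C,\mathcal V_L)^2\lesssim\sum_{\omega\ge0}(2\omega+1)^d\,2^{-\omega/d}\,2^{-\gamma(L-\omega/(4d))}\lesssim2^{-\gamma L},$$
with an additional factor $L^2$ at the excluded integers.

Suppose $\sigma\ge d-1/2$. Since $|\mathbf j|+\omega(\mathbf j)\le d\max_ij_i$, the space $\mathcal V_L$ contains every $\psi_{\mathbf{jk}}$ with $\max_ij_i\le L/d$. By (A.2) the squared error is $O(2^{-2\sigma L/d})$. In this range $2\sigma/d=1+D(\sigma)/d$, as required.

*Lower bound: membership in the class.* Fix $r$ and take $Y$ from (3.3). Write $\hat\kappa(\xi)=\prod_i\hat\kappa(\xi_i)$ for a vector $\xi$ of any dimension. Then
$$|\hat\nu(\xi)|=|\hat\kappa(B^\top\xi)\,\hat\kappa(h\xi)|.$$
The rows of $B$ are bounded away from zero. The univariate margins $\nu_i$ therefore have rapidly decreasing Fourier transforms, uniformly in $B$, $\mathbf z$ and $h$. So their densities, and the derivatives of each order, are uniformly bounded. For $\varepsilon$ below a constant, the measure $\lambda+\varepsilon(\nu-\bigotimes_i\nu_i)$ is positive and has uniform margins. Thus $\Pi+Y$ is a copula.

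The term $\prod_i H_i$ has bounded norm $\|\cdot\|_\sigma$. To bound $\|H\|_\sigma$, extend each margin $H_J$ by the convolution $\nu_J*\mathbb I_{[0,1]^J}$. The Fourier transform of this extension is bounded by a constant times
$$|\hat\kappa(B_J^\top\xi)|\,(1+h|\xi|)^{-R}\prod_{i\in J}(1+|\xi_i|)^{-1},$$
where $B_J$ consists of the rows indexed by $J$. We claim that
$$\int_{2^{l-1}<|\xi|\le2^l}|\hat\kappa(B_J^\top\xi)|^2\prod_{i\in J}(1+|\xi_i|)^{-2}\,d\xi\lesssim2^{-l(2r+1)}.\tag{A.4}$$

Fix a small $c>0$, and call a coordinate large if $|\xi_i|>c|\xi|$. Where at most $r$ coordinates are large, the condition on the minors gives $|B_J^\top\xi|\gtrsim|\xi|$. There the integrand decreases faster than any power of $2^{-l}$.

Elsewhere, some $r+1$ coordinates are large, and they contribute a factor $O(2^{-2l(r+1)})$ to the product. Integrating $|\hat\kappa(B_J^\top\xi)|^2$ over $r$ of them gives $O(1)$, again by the condition on the minors. The remaining one of these coordinates has a range of length $O(2^l)$. Every other coordinate contributes $\int(1+|x|)^{-2}dx=2$. This proves (A.4).

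It follows that
$$\|Y\|_\sigma\lesssim\varepsilon\sum_{l\ge0}2^{l(\sigma-r-1/2)}(1+2^lh)^{-R}.$$
Hence $\Pi+Y\in\mathcal C^\sigma$ for all $B$ and $\mathbf z$, with a choice of
$$\varepsilon\asymp\min(1,h^{\sigma-r-1/2})\ \text{ if }\sigma\ne r+\tfrac12,\qquad\varepsilon\asymp1/\log(1/h)\ \text{ if }\sigma=r+\tfrac12.\tag{A.5}$$

*Lower bound: averaging.* We follow the averaging principle of Ismagilov (1968). Suppose that $\dim\mathcal V\le N$ and that every $C\in\mathcal C^\sigma$ lies within distance $\eta$ of $\mathcal V$.

Let $\Gamma f(\mathbf u)$ be the mixed increment of $f$ over $\mathbf u+[0,h]^d$ when $\mathbf u\in[0,1-h]^d$, and zero otherwise. The operator $\Gamma$ has norm at most $2^d$, and
$$\Gamma Y(\mathbf u)=\varepsilon\Big(\nu-\bigotimes_i\nu_i\Big)\big(\mathbf u+[0,h]^d\big).$$
This function is supported in the interior of the cube, and changing $\mathbf z$ translates it.

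Now view $\Gamma Y$ as a function on the torus. Let $\mathcal V'$ be the sum of the translates of $\Gamma(\mathcal V+\mathbb R\Pi)$ by the points of $\{0,\frac14,\frac12,\frac34\}^d$. Then $\dim\mathcal V'\le4^d(N+1)$, and every translate of every $\Gamma Y$ lies within distance $2^d\eta$ of $\mathcal V'$.

Choose the translation uniformly on the torus. Independently, choose the columns of $B$ independently and uniformly in their balls. The second moment operator of the resulting random function is diagonal in the basis $e_\xi(\mathbf u)=e^{i\xi\cdot\mathbf u}$, $\xi\in2\pi\mathbb Z^d$. Its eigenvalues are
$$\gamma_\xi=\varepsilon^2\,\mathbb E\Big|\hat\nu(\xi)-\prod_k\hat\nu_k(\xi_k)\Big|^2\ \prod_k\Big|\int_0^he^{i\xi_kv}\,dv\Big|^2 .$$

Let $\Xi$ be the set of these frequencies that satisfy $1/(2h)\le|\xi|\le1/h$ and $|B_0^\top\xi|<\delta|\xi|/4$. The second condition defines a nonempty open cone, since $r<d$. So $\#\Xi\asymp h^{-d}$ for small $h$.

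For $\xi\in\Xi$, the $r$ coordinates of $B^\top\xi/|\xi|$ are independent, with densities bounded below on $[-\delta/4,\delta/4]$. With probability $\gtrsim h^r$, all coordinates of $B^\top\xi$ therefore lie in $[-1,1]$. On that event $|\hat\nu(\xi)|\ge2^{-r-d}$, because $\hat\kappa\ge1/2$ on $[-1,1]$. Meanwhile $\prod_k\hat\nu_k(\xi_k)\to0$ uniformly on $\Xi$ as $h\to0$. Hence $\gamma_\xi\gtrsim\varepsilon^2h^{2d+r}$ on $\Xi$.

Let $P$ be the orthogonal projection onto the complexification of $\mathcal V'$. Taking the mean squared distance to $\mathcal V'$ gives
$$4^d\eta^2\ge\sum_\xi\gamma_\xi\big(1-\|Pe_\xi\|^2\big)\ge\big(\#\Xi-\dim\mathcal V'\big)\min_{\xi\in\Xi}\gamma_\xi .$$
Choose $h\asymp N^{-1/d}$ with $\#\Xi\ge2\cdot4^d(N+1)$. Then $\eta^2\gtrsim\varepsilon^2h^{d+r}$. By (A.5), this has order $h^{d+\max\{r,\,2\sigma-r-1\}}$, divided by $(\log N)^2$ when $\sigma=r+1/2$. We finish by taking the best $r$ and applying Proposition 2.1. □

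### Proof of Theorem 2.3

*Upper bound.* For $\sigma\ge d$ we use (A.2), since the range of $P_l$ is spanned by $O(2^{ld})$ elements of $\mathcal T$.

For $\sigma<d$, keep all coefficients with $|\mathbf j|\le L$. For every other $\mathbf j$, keep the $p_{\mathbf j}=\lfloor2^{L-(|\mathbf j|-L)/2}\rfloor$ largest. This retains $O(L^{d-1}2^L)$ coefficients.

After the $p$ largest entries of a vector $c$ are removed, the rest has squared $\ell^2$ norm at most $\|c\|_{\ell^1}^2/(p+1)$. By (A.3), the squared error is therefore
$$\lesssim\sum_{|\mathbf j|>L}2^{-2L-(|\mathbf j|-L)/2}\lesssim L^{d-1}2^{-2L}.$$
With $L^{d-1}2^L\asymp N$, this has order $N^{-2}(\log N)^{3(d-1)}$.

For the lower bounds, the next lemma replaces Kashin's cube by two moment conditions.

**Lemma A.2.** *For each $K\ge1$ there is a constant $c>0$ with the following property. Let $\mathcal E=(e_i)$ be an orthonormal basis, and let $Y$ be a random function with centered coefficients $\beta_i=\langle Y,e_i\rangle$. Suppose that, for some $\tau,N_0>0$,*
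$$\sum_i\min(\mathbb E\beta_i^2,\tau^2)\ge N_0\tau^2,\qquad\sum_i(\mathbb E\beta_i^4)^{1/2}\le KN_0\tau^2,\tag{A.6}$$
*and that $\mathbb P(\Pi+Y\notin\mathcal C^\sigma)\le c$. Then, for $N\le cN_0$,*
$$\sup_{C\in\mathcal C^\sigma}\operatorname{dist}(C,\Sigma_N(\mathcal E))^2\ge cN_0\tau^2.$$

**Proof.** Let $Y'$ be an independent copy of $Y$. Put $\zeta_i=\langle Y-Y',e_i\rangle$, $v_i=\mathbb E\zeta_i^2$ and $w_i=(\mathbb E\zeta_i^4)^{1/2}$. Then $v_i=2\mathbb E\beta_i^2$ and $\sum_iw_i\le4KN_0\tau^2$.

Call $i$ good if $w_i\le8Kv_i$. The sum of $v_i$ over the other indices is at most $N_0\tau^2/2$. Hence the sum of $\min(v_i,\tau^2)$ over the good indices is at least $N_0\tau^2/2$.

For good $i$, the Paley–Zygmund inequality gives $\mathbb P(\zeta_i^2\ge v_i/2)\ge1/(256K^2)$. So the variable $Z=\sum_i\min(\zeta_i^2,\tau^2)$ satisfies
$$\mathbb EZ\ge\frac{N_0\tau^2}{1024K^2},\qquad(\mathbb EZ^2)^{1/2}\le\sum_iw_i\le4KN_0\tau^2 .$$
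A second use of the same inequality gives $\mathbb P(Z\ge c_1N_0\tau^2)\ge c_1$ for some $c_1=c_1(K)>0$.

Take $c=c_1/8$. Then there is an outcome for which $Z\ge c_1N_0\tau^2$ and both $\Pi+Y$ and $\Pi+Y'$ belong to $\mathcal C^\sigma$. For that outcome,
$$\operatorname{dist}(Y-Y',\Sigma_{2N}(\mathcal E))^2\ge Z-2N\tau^2\ge c_1N_0\tau^2/2 .$$
This distance is at most the sum of the distances from $\Pi+Y$ and $\Pi+Y'$ to $\Sigma_N(\mathcal E)$. One of the two copulas therefore satisfies the required bound. □

*Lower bound for $\sigma\ge d$.* Take $Y$ from (3.2). It vanishes near the boundary. Its mixed derivative is $O(\varepsilon h^{\sigma-d})$, and $\|Y\|_\sigma\lesssim\varepsilon$ by (A.1). So $\Pi+Y\in\mathcal C^\sigma$ for a small constant $\varepsilon$.

The function $Y$ is a sum of $N_0=h^{-d}$ orthogonal functions of common norm $\tau\asymp h^{\sigma+d/2}$, with independent signs. Thus $\mathbb E\beta_i^2\le\tau^2$, $\sum_i\mathbb E\beta_i^2=N_0\tau^2$ and $\mathbb E\beta_i^4\le3(\mathbb E\beta_i^2)^2$. Lemma A.2 with $N_0\asymp N$ gives the order $N^{-2\sigma/d}$.

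*Lower bound for $\sigma<d$.* Take $\nu$ and $Y$ from Section 3.3, and put $\rho_m^2=m^{d-1}b^{-2m}$. Since $\mathbb E\nu=\lambda$, the function $Y$ is centered. We verify the remaining hypotheses of Lemma A.2 in three steps.

*Step 1: moments of the scrambled net.* We use the Haar decomposition of Owen (1997), who computed the second moments.

In one dimension, let $\mathsf A_j$ be the operator that averages over the $b$-adic intervals of length $b^{-j}$. Let $\mathcal I$ consist of a symbol $*$, of level $0$, together with the $b$-adic intervals of length $b^{1-j}$, of level $j$, for $1\le j\le m$. Put
$$E_*=\mathsf A_0,\qquad E_If=\mathbb I_I\,(\mathsf A_j-\mathsf A_{j-1})f\quad\text{for $I$ of level $j\ge1$}.$$
These are mutually orthogonal projections with sum $\mathsf A_m$. For $\mathbf I\in\mathcal I^d$, let $E_{\mathbf I}=\bigotimes_iE_{I_i}$, and let $\ell(\mathbf I)$ be the sum of the levels.

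Given $f\in L^2$, put $\Delta_{\mathbf I}=\int E_{\mathbf I}f\,d(\nu-\lambda)$. Then $\int f\,d(\nu-\lambda)=\sum_{\mathbf I}\Delta_{\mathbf I}$. By (3.4), $\Delta_{\mathbf I}=0$ when $\ell(\mathbf I)\le m$. For all other $\mathbf I$, $\Delta_{\mathbf I}$ is $b^{-m}$ times the sum of the values of $E_{\mathbf I}f$ on the cells.

The array $(\Delta_{\mathbf I})$ is a martingale difference sequence in each index separately. To see this, fix a coordinate $i$ and condition on the permutations of all other coordinates. Order $\mathcal I$ by level, with $*$ first, and reveal the permutations $\pi_{i,I}$ in that order. The term $\Delta_{\mathbf I}$ is known at stage $I_i$. If $I_i\ne*$, we know before that stage which cells have their $i$th coordinate in $I_i$, and the next digit of each such cell is conditionally uniform. Since $E_{\mathbf I}f$ averages to zero over that digit, $\Delta_{\mathbf I}$ has conditional mean zero.

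In particular, the $\Delta_{\mathbf I}$ are orthogonal. Suppose that $\mathbf I$ has no entry $*$ and that the box $I_1\times\dots\times I_d$ has volume $b^{-m}$. This box holds exactly one cell, so $\mathbb E\Delta_{\mathbf I}^2=b^{-m}\|E_{\mathbf I}f\|^2$. For any family $\mathcal G$ of such boxes, it follows that
$$\mathbb E\Big(\int f\,d(\nu-\lambda)\Big)^2\ge b^{-m}\sum_{\mathbf I\in\mathcal G}\|E_{\mathbf I}f\|^2.\tag{A.7}$$

For martingale differences $\Delta_k$, the square function inequality of Burkholder (1988) and Minkowski's inequality give
$$\Big(\mathbb E\Big(\sum_k\Delta_k\Big)^4\Big)^{1/2}\le9\sum_k(\mathbb E\Delta_k^4)^{1/2}.$$
Applying this in each of the $d$ indices in turn gives the same bound for our array, with constant $9^d$.

Now let $\ell=\ell(\mathbf I)>m$. The function $E_{\mathbf I}f$ is supported in a $b$-adic box of volume at most $b^{d-\ell}$. That box holds at most $b^d$ cells, and it is occupied with probability at most $b^{m+d-\ell}$. Also $\|E_{\mathbf I}f\|_\infty^2\le b^{\ell}\|E_{\mathbf I}f\|^2$. Hence
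$$(\mathbb E\Delta_{\mathbf I}^4)^{1/2}\lesssim b^{(m-\ell)/2}\,b^{\ell-2m}\|E_{\mathbf I}f\|^2,$$
and therefore
$$\Big(\mathbb E\Big(\int f\,d(\nu-\lambda)\Big)^4\Big)^{1/2}\lesssim W(f):=\sum_{\ell(\mathbf I)>m}b^{(\ell(\mathbf I)-3m)/2}\|E_{\mathbf I}f\|^2.\tag{A.8}$$

*Step 2: fourth moments and smoothness of $Y$.* Suppose a univariate function $f$ has supremum norm and total variation at most $V$. Then the sum of $\|E_If\|^2$ over all $I$ of level $j$ is at most $b^{1-j}V^2$.

Take derivatives of $k_{\mathbf u}$ with respect to $\mathbf u$, of order $|\mathbf a|\le R$. As a function of $x_i$, the $i$th factor of $\partial^{\mathbf a}k_{\mathbf u}$ has supremum norm and total variation $O(h^{-a_i})$. So, for every $\mathbf u\in[0,1]^d$,
$$W(\partial^{\mathbf a}k_{\mathbf u})\lesssim h^{-2|\mathbf a|}\sum_{\ell>m}\ell^{d-1}b^{-(\ell+3m)/2}\lesssim h^{-2|\mathbf a|}\rho_m^2.\tag{A.9}$$
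By (A.8), $\mathbb E|\partial^{\mathbf a}Y(\mathbf u)|^2\lesssim h^{-2|\mathbf a|}\rho_m^2$ at every point, including the faces that define the margins. Applying (A.1) to each margin gives $\mathbb E\|Y\|_\sigma\lesssim h^{-\sigma}\rho_m$. This tends to zero because $\theta\sigma<1$. Therefore $\mathbb P(\Pi+Y\notin\mathcal C^\sigma)\to0$ as $m\to\infty$.

Define the operator $T$ by $Tf(\mathbf u)=\langle f,k_{\mathbf u}\rangle$. For any orthonormal basis $(e_i)$ we have $\beta_i=\int T^*e_i\,d(\nu-\lambda)$. Computing the Hilbert–Schmidt norm of $E_{\mathbf I}T^*$ in two ways gives
$$\sum_i\|E_{\mathbf I}T^*e_i\|^2=\int\|E_{\mathbf I}k_{\mathbf u}\|^2\,d\mathbf u.$$
With (A.8) and (A.9), this yields
$$\sum_i(\mathbb E\beta_i^4)^{1/2}\lesssim\int W(k_{\mathbf u})\,d\mathbf u\lesssim\rho_m^2.\tag{A.10}$$

*Step 3: second moments of $Y$.* Since $b>3$, there is a nonzero function $g$ on $[0,1]$ that is constant on the $b$ equal subintervals and orthogonal to $1$, $x$ and $x^2$. Its primitive $G(x)=\int_0^xg$ vanishes at both endpoints and is orthogonal to all affine functions. Normalize $g$ so that $\|G\|=1$.

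Let $g_I$ and $G_I$ be the copies of $g$ and $G$ on a $b$-adic interval $I$, rescaled to keep their $L^2$ norms. The function $G_I$ is affine on every proper $b$-adic subinterval of $I$, so the $G_I$ are orthonormal. Their tensor products $G_{\mathbf I}$ are orthonormal too. The tensor product $g_{\mathbf I}$ lies in the range of $E_{\mathbf I}$ and has norm $\|g\|^d$.

Fix $\theta'\in(1/d,\theta)$. Let $\mathcal G$ be the family of $b$-adic boxes of volume $b^{-m}$ that have all sides between $b^{-\theta'm}$ and $b^{-1}$ and do not touch the boundary of the cube. Since $\theta'>1/d$, the number of admissible shapes has order $m^{d-1}$. Each shape contributes at least $(3/5)^db^m$ boxes. Thus $\#\mathcal G\asymp m^{d-1}b^m$ for large $m$.

Let $\mathsf K$ denote periodic convolution with $\kappa_h$ in all coordinates. It is a contraction on $L^2$. The primitive of $g_I$ is $|I|G_I$, and the boxes in $\mathcal G$ lie farther than $h$ from the boundary. Hence
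$$Tg_{\mathbf I}=b^{-m}\mathsf KG_{\mathbf I},\qquad\mathbf I\in\mathcal G.$$
We also have $\|E_{\mathbf I}T^*e_i\|\ge\|g\|^{-d}|\langle e_i,Tg_{\mathbf I}\rangle|$. So (A.7) gives
$$\mathbb E\beta_i^2\ge\tau^2a_i,\qquad\text{where }\ \tau^2=\|g\|^{-2d}b^{-3m},\quad a_i=\sum_{\mathbf I\in\mathcal G}\langle e_i,\mathsf KG_{\mathbf I}\rangle^2 .$$
Bessel's inequality gives $a_i\le1$. The ratio of $h$ to the shortest side of a box in $\mathcal G$ tends to zero, so $\|\mathsf KG_{\mathbf I}\|\to1$ uniformly over $\mathcal G$. By Parseval's identity, $\sum_ia_i\ge\#\mathcal G/2$ for large $m$.

The first condition in (A.6) therefore holds with $N_0=\#\mathcal G/2$. Since $N_0\tau^2\asymp\rho_m^2$, the second condition follows from (A.10). The constant $K$ depends neither on $m$ nor on the basis.

Finally, choose the least large $m$ with $cN_0\ge N$, so that $m^{d-1}b^m\asymp N$. Lemma A.2 gives
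$$\sup_{C\in\mathcal C^\sigma}\operatorname{dist}(C,\Sigma_N(\mathcal E))^2\gtrsim m^{d-1}b^{-2m}\asymp N^{-2}(\log N)^{3(d-1)},$$
uniformly in $\mathcal E$. Proposition 2.1 completes the proof. □

## References

Autin, F., Le Pennec, E. and Tribouley, K. (2010). Thresholding methods to estimate copula density. *Journal of Multivariate Analysis* **101**, 200–222.

Blei, R., Gao, F. and Li, W. V. (2007). Metric entropy of high dimensional distributions. *Proceedings of the American Mathematical Society* **135**, 4009–4018.

Bücher, A. and Volgushev, S. (2013). Empirical and sequential empirical copula processes under serial dependence. *Journal of Multivariate Analysis* **119**, 61–70.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* **157–158**, 75–94.

Cohen, A. (2003). *Numerical Analysis of Wavelet Methods*. Amsterdam: North-Holland.

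Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis* **1**, 54–81.

Donoho, D. L. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation. *Applied and Computational Harmonic Analysis* **1**, 100–115.

Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Cham: Birkhäuser.

Dũng, D. and Ullrich, T. (2013). $N$-widths and $\varepsilon$-dimensions for high-dimensional approximations. *Foundations of Computational Mathematics* **13**, 965–1003.

Faure, H. (1982). Discrépance de suites associées à un système de numération (en dimension $s$). *Acta Arithmetica* **41**, 337–351.

Genest, C., Masiello, E. and Tribouley, K. (2009). Estimating copula densities through wavelets. *Insurance: Mathematics and Economics* **44**, 170–181.

Griebel, M. and Knapek, S. (2000). Optimized tensor-product approximation spaces. *Constructive Approximation* **16**, 525–540.

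Ismagilov, R. S. (1968). On $n$-dimensional diameters of compacts in a Hilbert space. *Functional Analysis and Its Applications* **2**, 125–132.

Kashin, B. S. (1985). Approximation properties of complete orthonormal systems. *Trudy Matematicheskogo Instituta imeni V. A. Steklova* **172**, 187–191.

Medina, F. L., Morettin, P. A. and Toloi, C. M. C. (2020). Copula estimation through wavelets. *Brazilian Journal of Probability and Statistics* **34**, 439–463.

Ngounou Bakam, Y. I. and Pommeret, D. (2020). Nonparametric estimation of copulas and copula densities by orthogonal projections. arXiv:2010.15351.

Owen, A. B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, 299–317. New York: Springer.

Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis* **34**, 1884–1910.

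Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* **18**, 764–782.

Temlyakov, V. N. (2000). Greedy algorithms with regard to multivariate systems with special structure. *Constructive Approximation* **16**, 399–425.

Triebel, H. (1983). *Theory of Function Spaces*. Basel: Birkhäuser.
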